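# Horizon-Independent Actor–Critic Convergence with Set-Valued Targets for Learning-Based Predictive Control of Stabilizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning-based predictive control replaces the online solver of a tube-based predictive controller by an actor network and a costate critic. The convergence theorem of Zhang, Liu, Xu, Yu and Chen for this scheme lets the prediction horizon tend to infinity, gives no rate, and requires an open-loop stable predictor for exact convergence. We remove these restrictions by changing the learning rule. One backward Riccati pass along the actor's own trajectory yields balls that contain the optimal controls and costates, and the networks are corrected towards these balls. We assume a stabilizable linear predictor, relaxed logarithmic barriers for polyhedral constraints, and networks that are linear in their weights, with bounded features and known residual bounds. For every finite horizon, all initial weights and every sequence of initial states, the actor's error at the visited states is ultimately at most $\epsilon+O(\epsilon^2)$, where $\epsilon$ bounds its residual. For a tolerance $\eta>\epsilon$ below an explicit threshold, a set-membership rule with $d$ weights makes $O(d\log(1/(\eta-\epsilon)))$ corrections in total. With zero residuals, the dependence on $\eta$ becomes $\log\log(1/\eta)$. Given the network sizes and bounds, these estimates are independent of the horizon and need no persistent excitation. If the state constraint set is contractive, hard constraints can be enforced throughout learning. The convergence results extend to nonlinear predictors under smoothness, convexity and stability assumptions on the optimal solution.

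**Index Terms**—Model predictive control, reinforcement learning, actor–critic, barrier functions, convergence.

## I. Introduction

Tube-based model predictive control (MPC) handles constraints and disturbances by combining a nominal optimal control problem with a fixed error feedback [2]. With a Koopman predictor, it also applies to nonlinear plants known through data [3]. Solving the nominal problem at every step can be costly, so one would like to learn an explicit policy. Imitation learning does this with sample complexity guarantees for robust MPC [4] and barrier MPC [5]. Those guarantees use solutions of the MPC problem as labels and independently sampled initial states.

Reinforcement learning avoids such labels. Convergence rates are known for actor–critic learning of a linear quadratic regulator from a stabilizing policy [6]. They are also known for policy gradients in nearly linear quadratic problems [7] and in spaces of feedback functions [8]. For deterministic systems, Du et al. [9] need only an approximation of the optimal action-value function. They require an optimality gap that exceeds the approximation error by a dimension-dependent factor, and smooth control problems have no such gap. Learning a costate with function approximation can diverge [10].

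Zhang, Liu, Xu, Yu and Chen [1] combined tube-based MPC with actor–critic learning in a robust learning-based predictive controller, r-LPC. Their Theorem 1 assumes bounded ideal weights, features and residuals, and suitable learning rates. It states that the actor and critic errors are ultimately bounded as the horizon $N$ tends to infinity. It also states that the errors vanish if the residuals and a regularization parameter vanish and the predictor is Schur stable. Later work extends the design to nonlinear and distributed models, again with gradient updates on bootstrapped targets [11], [12].

That theorem does not cover a fixed horizon, and its exact convergence statement excludes unstable predictors. It gives no rate, and its proof assumes a bound on the learned critic weights. The underlying difficulty is that a target at one stage depends on the errors at later stages, while the actor determines which states are visited.

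This paper keeps the tube, the barrier formulation and the networks of [1], and changes the learning rule. For a stabilizable linear predictor with polyhedral constraints and known residual bounds, we obtain three results. First, the ultimate error of each network is at most its own residual bound plus a term quadratic in the actor's residual bound, for every finite horizon and without excitation. Second, for small residuals, finitely many corrections suffice over the whole operation, with a logarithmic or doubly logarithmic dependence on the tolerance. Third, with a contractive constraint set, every predicted trajectory is feasible whatever the weights. The first two results extend to nonlinear predictors under assumptions on the optimal solution. An example explains the change of rule: the updates of [1] can diverge for all learning rates when only the network biases are trained.

Several ingredients are known. The backward pass is that of differential dynamic programming [13]. Backward corrections have been used to train policies and value gradients in [14]–[16], and stopping the pass early resembles Watkins' trace cutting [17]. Its local analysis uses decay of sensitivity, as in [22], and self-concordance [23]. The weight updates follow finitely convergent algorithms for inequalities [18], cutting-plane learning [19] and the inflated uncertainty sets of [20]. The determinant argument is that of [21]. To our knowledge, the new step is a global certificate computed by one truncated pass. It either separates the current weights from the ideal ones or proves that the whole trajectory is accurate, uniformly in $N$.

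Section II states the problem and Section III the algorithm. Section IV contains the theorems, Section V two examples, and Section VI the conclusions. Proofs are in the Appendix.

**Notation:** The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for weight matrices and spectral for other matrices, and $\|x\|_Q^2=x^\top Qx$. We write $\mathbb B(x,r)$ for a closed ball, $\oplus$ for the Minkowski sum and $(x,y)$ for a stacked vector. The index $\star$ stands for $a$ (actor) or $c$ (critic).

## II. Problem Formulation and Preliminaries

### A. Control problem and tube-based solution

As in [1], [3], the plant has state $x\in\mathcal X$ and control $u\in\mathcal U\subseteq\mathbb R^m$. We are given a lifting $\Psi(x)\in\mathbb R^{\bar n}$ and a model

$$\Psi(x(k+1))=A\Psi(x(k))+Bu(k)+\bar w(k),\qquad x(k)=C\Psi(x(k))+v(k).\tag{1}$$

The terms $\bar w(k)\in\mathcal D$ and $v(k)\in\mathcal V$ account for disturbances and modeling errors.

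**(A1)** The pair $(A,B)$ is stabilizable, and $K$ is chosen so that $F=A+BK$ is Schur stable.

The controller is

$$u(k)=\hat u(k)+K\big(\Psi(x(k))-\hat z(k)\big),\qquad \hat z(k+1)=A\hat z(k)+B\hat u(k).\tag{2}$$

Let $F\mathcal O_z\oplus\mathcal D\subseteq\mathcal O_z$ and $\mathcal O_x=C\mathcal O_z\oplus\mathcal V$. Let $\mathcal Z$, $\hat{\mathcal U}$ and $\mathcal Z_f$ be polyhedra with the origin in their interiors, such that $C\mathcal Z\oplus\mathcal O_x\subseteq\mathcal X$ and $\hat{\mathcal U}\oplus K\mathcal O_z\subseteq\mathcal U$. If $\Psi(x)-\hat z$ starts in $\mathcal O_z$, it stays there. The plant constraints then hold as long as $\hat z\in\mathcal Z$ and $\hat u\in\hat{\mathcal U}$.

### B. Barrier functions and admissible controls

**Definition 1 (Relaxed barrier, cf. [24]).** Fix $\kappa\in(0,1]$ and define $b$ by $b(0)=b'(0)=0$ and $b''(s)=\max\{1-s,\kappa\}^{-2}$. The barrier of a polyhedron $\{z:a_l^\top z\le1\ \forall l\}$ is $\mathcal B(z)=\sum_l b(a_l^\top z)$.

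Thus $b(s)=-\ln(1-s)-s$ for $s\le1-\kappa$. The linear term places the minimum at the origin. For $\mu>0$ and $\bar Q,R,P\succ0$, set

$$q(z)=\|z\|_{\bar Q}^2+\mu\mathcal B_{\mathcal Z}(z),\quad r(u)=\|u\|_R^2+\mu\mathcal B_{\hat{\mathcal U}}(u),\quad q_f(z)=\|z\|_P^2+\mu\mathcal B_{\mathcal Z_f}(z).\tag{3}$$

We do not treat the unrelaxed ellipsoidal terminal barrier that [1] also allows.

Number the stages of a prediction interval by $\tau=0,\dots,N$. The optimal cost from stage $\tau$ is

$$V_\tau^*(z)=\min\Big\{\sum_{j=\tau}^{N-1}\big(q(z_j)+r(u_j)\big)+q_f(z_N):\ z_\tau=z,\ z_{j+1}=Az_j+Bu_j\Big\}.\tag{4}$$

Its first optimal control is $\pi_\tau^*(z)$, and the optimal costate is $\lambda_\tau^*=\nabla V_\tau^*$.

Choose $0<\alpha\le1\le L$ so that the Hessians of $q,r,q_f$ lie between $\alpha I$ and $LI$. The following constants do not depend on $N$:

$$\begin{gathered}\bar p=L(1+\|K\|^2)\sum_{j\ge0}\|F^j\|^2,\qquad \beta=L+\bar p(1+\|B\|^2),\qquad \chi=\beta/\alpha,\\ \theta_\pm=\frac12\Big(\frac1\alpha\pm\frac1\beta\Big),\qquad \bar c=\frac{64\chi^3}{\alpha^2}\sqrt{\frac\beta\mu},\qquad \eta_0=\frac1{9\bar c\beta^2}.\end{gathered}\tag{5}$$

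**Definition 2 (Admissible sets).** Closed convex sets $\mathcal A_\tau(z)\subseteq\mathbb R^m$ are admissible if they contain $\pi_\tau^*(z)$.

The choice $\mathcal A_\tau(z)=\mathbb R^m$ is always admissible. So is $\mathbb B(0,\sqrt\chi\|z\|)$, by Appendix A. Theorem 3 gives a choice that enforces the constraints.

## III. Design of the Actor–Critic Algorithm

### A. Networks and forward prediction

The actor and critic are

$$\hat\pi_\tau(z)=\hat W_a^\top h_a(z,\tau),\qquad \hat\lambda_\tau(z)=\hat W_c^\top h_c(z,\tau),\tag{6}$$

with features $h_\star\in\mathbb R^{N_\star}$. They have $d_a=mN_a$ and $d_c=\bar nN_c$ weights, shared by all stages. Known offsets may be added to either network without affecting the proofs.

A *sweep* starts from a state $z_0$ and predicts

$$u_\tau=\operatorname{proj}_{\mathcal A_\tau(z_\tau)}\hat\pi_\tau(z_\tau),\qquad z_{\tau+1}=Az_\tau+Bu_\tau.\tag{7}$$

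The initial states of successive sweeps are arbitrary and may depend on the past. This covers off-line training, repeated sweeps in one prediction interval, and receding-horizon operation. As in [1], errors are measured along the predicted trajectory:

$$E_a=\max_{\tau<N}\|\hat\pi_\tau(z_\tau)-\pi_\tau^*(z_\tau)\|,\qquad E_c=\max_{\tau\le N}\|\hat\lambda_\tau(z_\tau)-\lambda_\tau^*(z_\tau)\|.$$

The next assumption corresponds to Assumption (A4) of [1].

**(A2)** There are ideal weights $W_\star$ within distance $D_\star>0$ of the initial weights such that, at every visited pair $(z,\tau)$,

$$\|W_a^\top h_a-\pi_\tau^*(z)\|\le\epsilon_a,\qquad \|W_c^\top h_c-\lambda_\tau^*(z)\|\le\epsilon_c,\qquad \|h_\star\|\le h_{\star,m}.$$

The bounds are known, and $h_{\star,m}>0$. We write $\Gamma_\star=D_\star h_{\star,m}$.

### B. Set-valued targets in the prediction interval

Let $Q_\tau=\nabla^2q(z_\tau)$ and $R_\tau=\nabla^2r(u_\tau)$ for $\tau<N$. Start with $\lambda_N^d=\nabla q_f(z_N)$, $P_N=Q_N=\nabla^2q_f(z_N)$ and $\Delta_N=0$, and record $\mathcal S_N^c=\{\lambda_N^d\}$. For $\tau=N-1,\dots,0$, compute

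$$g_\tau=\nabla r(u_\tau)+B^\top\lambda_{\tau+1}^d,\qquad \Delta_\tau=\max\{\Delta_{\tau+1},\|g_\tau\|\},\tag{8}$$

and record the *coarse ball*

$$\mathcal S_\tau^0=\mathbb B\big(u_\tau-\theta_+g_\tau,\ \theta_-\|g_\tau\|+\bar c\Delta_{\tau+1}^2\big).\tag{9}$$

If $\bar c\Delta_\tau>1$, stop the pass. Otherwise compute

$$\begin{gathered}G_\tau=R_\tau+B^\top P_{\tau+1}B,\qquad K_\tau=-G_\tau^{-1}B^\top P_{\tau+1}A,\\ P_\tau=Q_\tau+A^\top P_{\tau+1}A-K_\tau^\top G_\tau K_\tau,\\ u_\tau^d=u_\tau-G_\tau^{-1}g_\tau,\qquad \lambda_\tau^d=\nabla q(z_\tau)+A^\top\lambda_{\tau+1}^d+K_\tau^\top g_\tau,\end{gathered}\tag{10}$$

and record the *fine balls*

$$\mathcal S_\tau^a=\mathbb B(u_\tau^d,\bar c\Delta_\tau^2),\qquad \mathcal S_\tau^c=\mathbb B(\lambda_\tau^d,\bar c\Delta_\tau^2).\tag{11}$$

The actor's *target sets* at stage $\tau$ are $\mathcal A_\tau(z_\tau)$ and whichever of $\mathcal S_\tau^0,\mathcal S_\tau^a$ were recorded. The critic's target set is $\mathcal S_\tau^c$, if recorded. The *violation* $e_\star$ is the largest distance, over the sweep, from an output of network $\star$ to one of its target sets at the same stage.

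**Remark 1.** Up to sign, the one-step residuals minimized in [1] are

$$\begin{gathered}\varepsilon_\tau^a=\nabla r(u_\tau)+B^\top\hat\lambda_{\tau+1}(z_{\tau+1}),\qquad \varepsilon_N^c=\nabla q_f(z_N)-\hat\lambda_N(z_N),\\ \varepsilon_\tau^c=\nabla q(z_\tau)+A^\top\hat\lambda_{\tau+1}(z_{\tau+1})-\hat\lambda_\tau(z_\tau).\end{gathered}\tag{12}$$

Put $t_\tau=\lambda_\tau^d-\hat\lambda_\tau(z_\tau)$ and $F_\tau=A+BK_\tau$. Then $t_N=\varepsilon_N^c$ and

$$t_\tau=\varepsilon_\tau^c+K_\tau^\top\varepsilon_\tau^a+F_\tau^\top t_{\tau+1},\qquad g_\tau=\varepsilon_\tau^a+B^\top t_{\tau+1}.\tag{13}$$

The pass therefore accumulates the same residuals through closed-loop matrices, which is why stability of $A$ plays no role.

### C. Learning the actor and critic weights

Fix tolerances $\eta_\star\ge\epsilon_\star$. Network $\star$ is *corrected* after a sweep if $e_\star>\eta_\star$. In that case, take a stage and a target set attaining $e_\star$. Let $h$ be the feature vector there, let $y$ be the point of the set nearest to the output, and put $\upsilon=(\hat W_\star^\top h-y)/e_\star$. We consider two rules.

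*Gradient rule.* Take the normalized step

$$\hat W_\star\leftarrow\hat W_\star-\frac{e_\star-\epsilon_\star}{\|h\|^2}\,h\upsilon^\top.\tag{14}$$

*Set-membership rule with parameter $\varrho_\star>0$.* Keep a convex set $\mathcal K_\star$, initially the ball of radius $D_\star$ about the initial weights. At a correction, retain those $W'\in\mathcal K_\star$ whose outputs at the visited states are within $\epsilon_\star$ of all the network's target sets in that sweep. The new $\hat W_\star$ is the point of $\mathcal K_\star$ nearest to the centroid of $\mathcal K_\star\oplus\mathbb B(0,\varrho_\star)$.

**Algorithm 1 (One sweep).**

1. Receive $z_0$ and predict with (7).
2. Run the backward pass (8)–(11).
3. Compute $e_a$ and $e_c$.
4. Correct each network whose violation exceeds its tolerance.

## IV. Main Theoretical Results

We first relate the computable violations to the true errors. Convergence and its rate follow, then feasibility and robustness, and finally the nonlinear extension.

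**Lemma 1 (Valid targets).** Under (A1), every actor target set at stage $\tau$ contains $\pi_\tau^*(z_\tau)$, and every critic target set at stage $\tau$ contains $\lambda_\tau^*(z_\tau)$.

**Lemma 2 (Certificate).** Under (A1), suppose that $e_a\le\eta_0$ in a sweep. Then the backward pass does not stop early, every fine ball has radius at most $e_a^2/\eta_0$, and

$$e_\star\le E_\star\le e_\star+2e_a^2/\eta_0.\tag{15}$$

*Proof:* See Appendix A for both lemmas. □

**Theorem 1 (Convergence of actor–critic).** Assume (A1) and (A2), and use the gradient rule with $\eta_\star=\epsilon_\star$. Put $\Theta_\star=\max\{2/\eta_0,\Gamma_\star/\eta_0^2\}$. For every $N\ge1$, all initial weights and every sequence of initial states, the errors $E_\star(i)$ of the sweeps $i=0,1,\dots$ satisfy the following.

1) The distance $\|\hat W_\star-W_\star\|$ never increases, and

$$\limsup_{i\to\infty}E_\star(i)\le\epsilon_\star+\Theta_\star\epsilon_a^2.\tag{16}$$

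If $\epsilon_a<\eta_0$, then $\Theta_\star$ can be replaced by $2/\eta_0$ in (16).

2) If $\epsilon_a=\epsilon_c=0$, then

$$\sum_{i\ge0}E_\star(i)^2\le2\Gamma_\star^2+2\Theta_\star^2\Gamma_a^4,\tag{17}$$

so both errors tend to zero. If, in addition, $\sum_\tau h_\star h_\star^\top\succeq\rho I$ in infinitely many sweeps for some fixed $\rho>0$, then $\hat W_\star\to W_\star$.

*Proof:* See Appendix B. □

**Remark 2.** The coefficient one in the actor's bound is optimal. Take $N=1$, and let $\epsilon_a$ be the best uniform approximation error on a compact set of initial states. Then every weight matrix has error at least $\epsilon_a$ at one of these states. Some excitation is necessary to identify the weights themselves, as duplicated features show. For $\epsilon_a\ge\eta_0$, (16) expresses only the boundedness of the weights.

**Theorem 2 (Finitely many corrections).** Assume (A1), (A2), $\epsilon_\star<\eta_\star$ and $\eta_a\le\eta_0$. Every sweep without a correction satisfies

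$$E_\star\le\eta_\star+2\eta_a^2/\eta_0.\tag{18}$$

Let $M_\star$ be the total number of corrections of network $\star$. The following bounds hold for every $N$ and every sequence of initial states.

1) The gradient rule gives $M_\star\le\Gamma_\star^2/(\eta_\star-\epsilon_\star)^2$.

2) The set-membership rule with $\varrho_\star=(\eta_\star-\epsilon_\star)/(2h_{\star,m})$ gives

$$M_\star\le2.2\,d_\star\ln\Big(1+\frac{2\Gamma_\star}{\eta_\star-\epsilon_\star}\Big).\tag{19}$$

3) Suppose that $\epsilon_a=\epsilon_c=0$ and $\eta_a=\eta_c=\eta\le\eta_0/3$. Put $s_\star=\min\{1/(44N_\star),\eta_0/(4\Gamma_\star)\}$, and use the set-membership rule with $\varrho_\star=s_\star^2\eta_0/(2h_{\star,m})$. The number of sweeps containing a correction is at most

$$\sum_{\star=a,c}\Big[2.2\,d_\star\ln\Big(1+\frac{2\Gamma_\star}{s_\star^2\eta_0}\Big)+28N_\star\ln\ln\frac{\eta_0}{\eta}\Big].\tag{20}$$

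*Proof:* See Appendix C. □

**Remark 3.** The counts in parts 1 and 2 involve only the networks and the tolerances. The predictor and the barriers enter through the condition $\eta_a\le\eta_0$. The horizon enters only through the choice of features needed for (A2). Exact centroids are expensive to compute. Appendix C shows that the ellipsoid method can be used instead, with $O(d_\star^2)$ operations per correction and $M_\star\le2d_\star(d_\star+1)\ln(1+\Gamma_\star/(\eta_\star-\epsilon_\star))$.

A backward pass costs $O(N(\bar n+m)^3)$ operations, apart from evaluating derivatives. The actor's targets do not depend on the critic. The critic is useful because it can decide, forward in time, whether a pass is needed. Let $\delta$ be the largest norm, over a sweep, of the residuals (12) and of $u_\tau-\hat\pi_\tau(z_\tau)$. Put $\bar c_1=4\chi^2(1+\|A\|+\|B\|)^2/\alpha$.

**Corollary 1 (Finitely many backward passes).** In part 1 or 2 of Theorem 2, let $\eta_a=\eta_c=\eta\le\eta_0/(4\bar c_1^2)$. Execute steps 2–4 of Algorithm 1 only when $\delta>2\bar c_1\eta$. Then the bounds on $M_\star$ still hold, at most $M_a+M_c$ backward passes are ever run, and every other sweep has $E_a,E_c\le4\bar c_1^2\eta$.

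*Proof:* See Appendix D. □

For hard constraints we add a contractivity assumption.

**(A3)** The sets $\mathcal Z=\mathcal Z_f$ and $\hat{\mathcal U}$ are bounded. There is $\sigma_0\in(0,1)$ such that each $z\in\mathcal Z$ admits $u\in(1-\sigma_0)\hat{\mathcal U}$ with $Az+Bu\in(1-\sigma_0)\mathcal Z$.

Under (A1), this can be arranged by shrinking the sets, because a Schur stable matrix has a contractive polytope [26]. Projection onto sets like (21) below was used for learned MPC laws in [25].

**Theorem 3 (Recursive feasibility).** Assume (A1) and (A3). There is $\sigma>0$, independent of $N$ and $\kappa$, such that for $\kappa\le\sigma$ and $z\in\mathcal Z$ the sets

$$\mathcal A_\tau(z)=\{u\in(1-\sigma)\hat{\mathcal U}:\ Az+Bu\in(1-\sigma)\mathcal Z\}\tag{21}$$

are admissible. With this choice, every sweep started in $\mathcal Z$ satisfies all state and control constraints, whatever the weights.

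*Proof:* See Appendix E, which gives $\sigma$ explicitly. □

**Remark 4.** With (21), Assumption (A2) is needed only on the compact set $\mathcal Z$. The optimal policy and costate are continuous there, so for each $N$ polynomial features achieve any positive residual bounds. Without (A3), the same holds for bounded initial states and $\mathcal A_\tau(z)=\mathbb B(0,\sqrt\chi\|z\|)$, on a compact set that depends on $N$.

**Theorem 4 (Closed-loop robustness).** Assume the hypotheses of Theorem 3 and of part 1 or 2 of Theorem 2, and use (21). Suppose that $N\ge\chi\ln(2\chi^2)$, or that $V_{N-1}^*\le q_f$ on $\mathcal Z$. Let $\hat z(0)\in\mathcal Z$ and $\Psi(x(0))-\hat z(0)\in\mathcal O_z$. At each time $k$, repeat sweeps from $\hat z(k)$ until the actor is not corrected, and apply (2) with $\hat u(k)=u_0$.

Then the first $k$ control steps use at most $k+M_a$ sweeps. At all times, $x(k)\in\mathcal X$, $u(k)\in\mathcal U$ and $x(k)-C\hat z(k)\in\mathcal O_x$. With $\bar\eta=\eta_a+2\eta_a^2/\eta_0$,

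$$\|\hat u(k)-\pi_0^*(\hat z(k))\|\le\bar\eta,\qquad \|\hat z(k)\|^2\le\chi\Big(1-\frac1{2\chi}\Big)^k\|\hat z(0)\|^2+3\chi^2\bar\eta^2.\tag{22}$$

*Proof:* See Appendix F. □

**Remark 5.** The closed-loop results of [1] assume an initially feasible learned policy and use a backup policy. Theorem 4 needs neither, and it bounds the distance to the barrier MPC law. It does require (A3) and a small actor residual, and it gives convergence to a neighborhood of the tube.

Now replace $Az+Bu$ in (4) and (7) by a nonlinear predictor $\hat f(z,u)$, and allow general costs $q,r,q_f$. Let $J$ be the Jacobian of $\hat f$. At $(z_\tau,u_\tau)$, form

$$\begin{aligned}(\ell_z,\ell_u)&=(\nabla q,\nabla r)+J^\top\lambda_{\tau+1}^d,\\ H&=\operatorname{diag}(\nabla^2q,\nabla^2r)+J^\top P_{\tau+1}J+\sum_l[\lambda_{\tau+1}^d]_l\nabla^2\hat f_l.\end{aligned}\tag{23}$$

In the backward pass, use

$$g_\tau=\ell_u,\quad G_\tau=H_{uu},\quad K_\tau=-G_\tau^{-1}H_{uz},\quad \lambda_\tau^d=\ell_z+K_\tau^\top g_\tau,\quad P_\tau=H_{zz}-K_\tau^\top G_\tau K_\tau.$$

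The rest of the algorithm is unchanged. For open convex sets $\Omega\subseteq\mathbb R^{\bar n}$ and $\Upsilon\subseteq\mathbb R^m$, assume the following at all stages and all $z\in\Omega$.

**(B1)** Sweeps start in $\Omega$. The admissible sets satisfy $\mathcal A_\tau(z)\subseteq\Upsilon$ and $\hat f(z,\mathcal A_\tau(z))\subseteq\Omega$.

**(B2)** The first and second derivatives of $\hat f,q,r,V_\tau^*$ are bounded and Lipschitz on $\Omega\times\Upsilon$, $\Omega$, $\Upsilon$ and $\Omega$, respectively. The policy $\pi_\tau^*$ is $C^1$.

**(B3)** The function $\mathcal Q_\tau(z,u)=q(z)+r(u)+V_{\tau+1}^*(\hat f(z,u))$ satisfies $\nabla_u\mathcal Q_\tau(z,\pi_\tau^*(z))=0$. There are $0<\alpha\le1\le\beta$ with $\alpha I\preceq\nabla_{uu}^2\mathcal Q_\tau\preceq\beta I$ on $\mathcal A_\tau(z)$.

**(B4)** For some integer $T$, every composition of $T$ consecutive maps $\Phi_\tau(z)=\hat f(z,\pi_\tau^*(z))$ has Jacobian norm at most $1/4$.

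Assumption (B4) serves only for uniformity in $N$. For one fixed horizon it is vacuous with $T=N+1$.

**Theorem 5 (Nonlinear predictors).** Assume (B1)–(B4) in place of (A1), and define $\theta_\pm$ from the constants in (B3). There is $\bar c_0$, depending only on the dimensions and the constants in (B2)–(B4), with the following property. For every $\bar c\ge\bar c_0$, the backward pass is well defined, and Lemmas 1 and 2 and Theorems 1 and 2 hold with $\eta_0=1/(9\bar c\beta^2)$.

*Proof:* See Appendix G. □

## V. Analytical Examples

### A. Divergence of the one-step rules for a stable predictor

Consider the unconstrained problem with $R=1$ and

$$A=\begin{bmatrix}0&2\\0&0\end{bmatrix},\quad B=\begin{bmatrix}10\\1\end{bmatrix},\quad \bar Q=\begin{bmatrix}1&-8\\-8&65\end{bmatrix},\quad P=\begin{bmatrix}1&-8\\-8&67\end{bmatrix}.$$

The matrix $A$ is nilpotent, and $P$ solves the algebraic Riccati equation. Hence $\pi_\tau^*(z)=[0\ \ -\tfrac12]z$ and $\lambda_\tau^*(z)=2Pz$ for every $N$. Supply these maps as offsets and train only the biases, so that $\hat\pi_\tau=\pi_\tau^*+w_0$ and $\hat\lambda_\tau=\lambda_\tau^*+(w_1,w_2)$. With $\mathcal A_\tau=\mathbb R$, the residuals (12) are independent of the state:

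$$\varepsilon_\tau^a=16w_0+10w_1+w_2,\qquad \varepsilon_\tau^c=(-w_1,\ 8w_0+2w_1-w_2),\qquad \varepsilon_N^c=-(w_1,w_2).$$

The rules of [1] take gradient steps on $\|\varepsilon_\tau^a\|^2$ and on $\|\varepsilon_\tau^c\|^2+\|\varepsilon_N^c\|^2$, with learning rates $\gamma_a$ and $\gamma_c$. With the gradients written in the appendix of [1], they read

$$w\leftarrow w-\operatorname{diag}(4\gamma_a,2\gamma_c,2\gamma_c)\begin{bmatrix}16&10&1\\16&6&-2\\-8&-2&2\end{bmatrix}w.$$

The displayed integer matrix has determinant $-16$. Its product with the diagonal matrix therefore has a negative real eigenvalue, so the update has an eigenvalue greater than one. For all $\gamma_a,\gamma_c>0$, the weights diverge from every initial value outside a plane. In contrast, Theorem 1 applies with $h_\star=1$ and $\epsilon_\star=0$, and gives $w\to0$ under (14).

Because of the offsets, this is not literally an instance of [1, Theorem 1]. It shows that open-loop stability and small learning rates do not by themselves stabilize the one-step rules. The term $8w_0$ is the effect of the actor's error on the successor state. The expression for the critic residual in the proof of that theorem has no such term.

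### B. An unstable nonlinear predictor

Let $\hat f(z,u)=2\sin z+u$, $r(u)=u^2$, $q(z)=9z^2-3.6\sin^2z$ and $q_f(z)=9z^2$. Direct minimization gives

$$V_\tau^*(z)=9z^2,\qquad \pi_\tau^*(z)=-1.8\sin z,\qquad \Phi_\tau(z)=0.2\sin z.$$

Assumptions (B1)–(B4) hold uniformly in $N$ with $\Omega=(-5,5)$, $\Upsilon=(-7,7)$, $\mathcal A_\tau(z)=\{u:|\hat f(z,u)|\le4\}$ and $T=1$. Theorem 5 thus applies, although the origin is open-loop unstable.

## VI. Conclusions

With set-valued targets and known residual bounds, the actor and critic of r-LPC converge, up to explicit residual terms, for every stabilizable linear predictor and every finite horizon. For small residuals, the ultimate error is optimal to first order, and finitely many corrections and backward passes suffice.

The guarantees concern the visited states and the modified learning rules. The threshold $\eta_0$ is conservative and decreases as the barriers become stiffer, and the method has not been tested numerically. A useful next step would be to replace the worst-case constants in (5) by bounds computed along each trajectory.

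## Appendix

### A. Proof of Lemmas 1 and 2

*1) Value function.* The function $V_\tau^*$ is convex, being a partial minimum of a convex function. Add $(F^{j-\tau}\zeta,KF^{j-\tau}\zeta)$ to the optimal state and control at each stage $j$. For some vector $l$, this gives

$$V_\tau^*(z+\zeta)\le V_\tau^*(z)+l^\top\zeta+\tfrac{\bar p}2\|\zeta\|^2\quad\text{for all }\zeta.$$

A convex function with such a bound at every point is differentiable, and its gradient is $\bar p$-Lipschitz [23, Theorem 2.1.5]. Taking $z=0$ gives $V_\tau^*(\zeta)\le\frac\beta2\|\zeta\|^2$. Since $\frac\alpha2\|\pi_\tau^*(z)\|^2\le V_\tau^*(z)$, we obtain $\|\pi_\tau^*(z)\|\le\sqrt\chi\|z\|$.

The Riccati matrix $P_j$ represents the minimal cost of a linear quadratic problem with weights $Q_i,R_i$. Comparison with the feedback $K$ gives

$$\alpha I\preceq Q_j\preceq P_j\preceq\bar pI,\qquad B^\top P_jB\preceq\beta I,\qquad G_j\succeq\alpha I.$$

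*2) Barrier remainder.* Let $\varphi\in\{q,r,q_f\}$ and $H=\nabla^2\varphi(x)$, and suppose that $t=\|y\|_H/\sqrt\mu\le1/2$. Each facet satisfies $|a_l^\top y|\le t\,b''(a_l^\top x)^{-1/2}$. Since $(b'')^{-1/2}$ is 1-Lipschitz,

$$(1+st)^{-2}H\preceq\nabla^2\varphi(x+sy)\preceq(1-st)^{-2}H,\qquad s\in[0,1].$$

Using $\int_0^1((1-st)^{-2}-1)\,ds=t/(1-t)\le2t$, we get

$$\|\nabla\varphi(x+y)-\nabla\varphi(x)-Hy\|_{H^{-1}}\le2\|y\|_H^2/\sqrt\mu.\tag{24}$$

*3) Coordinates for the remaining trajectory.* Fix $\tau<N$ with $\bar c\Delta_\tau\le1$. Parametrize all variations of the trajectory from stage $\tau$ by $\zeta$ and $\xi=(\xi_\tau,\dots,\xi_{N-1})$:

$$\delta z_\tau=\zeta,\qquad \delta u_j=K_j\delta z_j+G_j^{-1/2}\xi_j,\qquad \delta z_{j+1}=A\delta z_j+B\delta u_j.$$

Put $y_j=(R_j^{1/2}\delta u_j,Q_{j+1}^{1/2}\delta z_{j+1})$ and write $y=Y\zeta+\Xi\xi$. With $I_j=\|\delta z_j\|_{P_j-Q_j}^2$, completing the square in (10) gives

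$$\|y_j\|^2+I_{j+1}=I_j+\|\xi_j\|^2,\qquad I_N=0.\tag{25}$$

Summation yields $\|y\|^2=I_\tau+\|\xi\|^2$. Hence $\Xi^\top\Xi=I$ and $Y^\top\Xi=0$.

Since $P_{j+1}\preceq\chi Q_{j+1}$, we have $I_{j+1}\le(\chi-1)\|y_j\|^2$. By (25), $I_{j+1}\le\vartheta^2(I_j+\|\xi_j\|^2)$, where $\vartheta=\sqrt{1-1/\chi}$. The matrix $\Xi$ is block lower triangular, and it follows that

$$\|\Xi_{ji}\|\le\vartheta^{j-i}\quad(j\ge i),\qquad \|(Y\zeta)_j\|\le\vartheta^{j-\tau}\|\zeta\|_{P_\tau}.$$

Let $\|\cdot\|_\infty$ denote the largest Euclidean norm of a block. As $\sum_{j\ge0}\vartheta^j\le2\chi$, both $\Xi$ and $\Xi^\top$ have induced norm at most $2\chi$.

*4) Fine balls.* Let $\mathcal J(\zeta,\xi)$ be the cost of the varied trajectory, and put $\bar g_j=G_j^{-1/2}g_j$. By (8) and (10),

$$\nabla q(z_j)^\top\delta z_j+\nabla r(u_j)^\top\delta u_j+(\lambda_{j+1}^d)^\top\delta z_{j+1}=(\lambda_j^d)^\top\delta z_j+\bar g_j^\top\xi_j.$$

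Summing over $j$ gives $\nabla\mathcal J(0,0)=(\lambda_\tau^d,\bar g)$. By step 3, therefore,

$$\nabla_\xi\mathcal J(0,\xi)=\bar g+\xi+\Xi^\top\mathcal R(\xi),\qquad \nabla_\zeta\mathcal J(0,\xi)=\lambda_\tau^d+Y^\top\mathcal R(\xi).\tag{26}$$

Here $\mathcal R_j$ is the Taylor remainder of the cost gradient in the coordinates $y_j$. By (24), $\|\mathcal R_j\|\le2\|y_j\|^2/\sqrt\mu$ whenever $\|y_j\|\le\sqrt\mu/2$.

Put $\nu=\Delta_\tau/\sqrt\alpha$ and $\omega=64\chi^3\nu^2/\sqrt\mu$. Then $\|\bar g\|_\infty\le\nu$. Also $64\chi^3\nu/\sqrt\mu\le\bar c\Delta_\tau\le1$, so $\omega\le\nu$. For $\|\xi\|_\infty\le2\nu$, we have $\|\Xi\xi\|_\infty\le4\chi\nu\le\sqrt\mu/2$, and hence $2\chi\|\mathcal R(\xi)\|_\infty\le\omega$.

The continuous map $\xi\mapsto-\bar g-\Xi^\top\mathcal R(\xi)$ thus sends this compact convex set into itself. By Brouwer's theorem it has a fixed point $\xi^*$. By (26) and strict convexity, $\xi^*$ is the minimizer of $\mathcal J(0,\cdot)$. Consequently,

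$$\|\pi_\tau^*(z_\tau)-u_\tau^d\|=\|G_\tau^{-1/2}(\xi_\tau^*+\bar g_\tau)\|\le\omega/\sqrt\alpha\le\bar c\Delta_\tau^2.$$

Next, $\mathcal J(\zeta,\xi^*)\ge V_\tau^*(z_\tau+\zeta)$ with equality at $\zeta=0$, so the gradients agree there. Write $\tilde\lambda_\tau=\lambda_\tau^d-\lambda_\tau^*(z_\tau)$. By (26), $|\zeta^\top\tilde\lambda_\tau|=|(Y\zeta)^\top\mathcal R(\xi^*)|\le\omega\|\zeta\|_{P_\tau}$ for all $\zeta$. The bounds of step 1 give

$$\max\{\|\tilde\lambda_\tau\|,\|B^\top\tilde\lambda_\tau\|\}\le\sqrt\beta\,\omega=\alpha\bar c\Delta_\tau^2.\tag{27}$$

This also holds at $\tau=N$, where $\tilde\lambda_N=0$. Since $\alpha\le1$, the fine balls contain the optimal values.

*5) Coarse balls.* Let $\tau$ be any stage at which (9) is recorded. The function $\phi(u)=r(u)+V_{\tau+1}^*(Az_\tau+Bu)$ is $\alpha$-strongly convex with $\beta$-Lipschitz gradient. Put $\tilde u=u_\tau-\pi_\tau^*(z_\tau)$ and $g=\nabla\phi(u_\tau)$. By [23, Theorem 2.1.12],

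$$(\alpha+\beta)g^\top\tilde u\ge\alpha\beta\|\tilde u\|^2+\|g\|^2.$$

This is equivalent to

$$\|\tilde u-\theta_+g\|\le\theta_-\|g\|.\tag{28}$$

Inequality (27) at stage $\tau+1$ gives $\|g-g_\tau\|\le\alpha\bar c\Delta_{\tau+1}^2$. Since $\theta_++\theta_-=1/\alpha$, we obtain $\|\tilde u-\theta_+g_\tau\|\le\theta_-\|g_\tau\|+\bar c\Delta_{\tau+1}^2$. Thus $\pi_\tau^*(z_\tau)\in\mathcal S_\tau^0$, however large $g_\tau$ is. Lemma 1 follows.

*6) Certificate.* Let $e_a\le\eta_0$. We show by backward induction that the pass continues and that $\Delta_\tau\le3\beta e_a$. This is true at $N$. If it holds at $\tau+1$, then $\mathcal S_\tau^0$ is recorded and $\bar c\Delta_{\tau+1}^2\le e_a^2/\eta_0\le e_a$. The actor's output is within $e_a$ of both $u_\tau$ and $\mathcal S_\tau^0$. Since $\theta_+-\theta_-=1/\beta$,

$$2e_a\ge\operatorname{dist}(u_\tau,\mathcal S_\tau^0)\ge\|g_\tau\|/\beta-e_a.$$

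So $\Delta_\tau\le3\beta e_a$ and $\bar c\Delta_\tau\le1/(3\beta)<1$, which completes the induction.

All fine balls are therefore recorded and have radius at most $e_a^2/\eta_0$. Each contains the optimal value and is within $e_\star$ of the network's output. This gives the upper bound in (15). The lower bound follows from Lemma 1. □

### B. Proof of Theorem 1

Consider a correction, drop the index $\star$, and define the affine function $\Lambda(W')=\upsilon^\top(W'^\top h-y)$. The selected target set $\mathcal S$ lies in the half-space $\{x:\upsilon^\top(x-y)\le0\}$. Thus $\Lambda(W')\le\operatorname{dist}(W'^\top h,\mathcal S)$. By Lemma 1 and (A2),

$$\Lambda(\hat W)=e,\qquad \Lambda(W)\le\epsilon,\qquad \upsilon^\top(\hat W-W)^\top h\ge e-\epsilon>0.\tag{29}$$

In particular, $h\ne0$. Expanding the square after the step (14) gives

$$\|\hat W^+-W\|^2\le\|\hat W-W\|^2-(e-\epsilon)^2/\|h\|^2.\tag{30}$$

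The weight error therefore never increases, and

$$\sum_i\max\{e_\star(i)-\epsilon_\star,0\}^2\le\Gamma_\star^2.$$

Hence $\limsup_i e_\star(i)\le\epsilon_\star$.

The weight bound also gives $E_\star\le\epsilon_\star+\Gamma_\star$ in every sweep. Use this when $e_a>\eta_0$, and use Lemma 2 otherwise. In both cases,

$$E_\star\le\max\{e_\star,\epsilon_\star\}+\Theta_\star e_a^2.\tag{31}$$

This proves (16). If $\epsilon_a<\eta_0$, then Lemma 2 applies to all sufficiently late sweeps and gives the constant $2/\eta_0$.

If both residuals vanish, square (31), sum over $i$, and use $\sum e_a^4\le(\sum e_a^2)^2\le\Gamma_a^4$. This proves (17). In each sweep satisfying the excitation inequality, $\rho\|\hat W_\star-W_\star\|^2\le(N+1)E_\star^2$. The nonincreasing weight error thus tends to zero along a subsequence, and hence tends to zero. □

### C. Proof of Theorem 2

A sweep without a correction has $e_\star\le\eta_\star$, so (18) follows from Lemma 2.

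*1)* Sum (30) over the corrections.

*2)* Drop the index $\star$ on all quantities except $N_\star$. By Lemma 1 and (A2), $W$ always belongs to the compact convex set $\mathcal K$. Let $\bar W$ be the centroid of $\mathcal K^\varrho=\mathcal K\oplus\mathbb B(0,\varrho)$. Since $\bar W\in\mathcal K^\varrho$, we have $\|\bar W-\hat W\|\le\varrho$.

The function $\Lambda$ is $h_m$-Lipschitz, so $\Lambda(\bar W)\ge e-\varrho h_m$ at a correction. On the new set $\mathcal K^\varrho$, we have $\Lambda\le\epsilon+\varrho h_m$. If $e\ge\epsilon+2\varrho h_m$, the new set therefore lies in a half-space whose boundary passes through $\bar W$.

By Grünbaum's inequality [28], such a half-space contains at most a fraction $1-\exp(-1)$ of the volume of a convex body. The set $\mathcal K^\varrho$ starts as a ball of radius $D+\varrho$, never grows, and always contains a ball of radius $\varrho$. Since $-1/\ln(1-\exp(-1))<2.2$,

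$$\#\{\text{corrections with }e\ge\epsilon+2\varrho h_m\}\le2.2\,d\ln(1+D/\varrho).\tag{32}$$

The stated choice of $\varrho$ gives (19).

For Remark 3, put $\varrho'=(\eta-\epsilon)/h_m$. Start the central-cut ellipsoid method from the ball of radius $D+\varrho'$ about the initial weights. Use its center as $\hat W$, and cut with $\Lambda\le\Lambda(\hat W)$ at each correction. By (29), no cut removes a point of $\mathbb B(W,\varrho')$. Each step multiplies the volume by at most $\exp(-1/(2d+2))$ [29], which gives the stated count.

*3)* Assign each sweep containing a correction to a network with the larger violation. That network is corrected, and its violation satisfies $e\ge e_a$. By (32), the sweeps assigned to network $\star$ with $e\ge s_\star^2\eta_0$ are counted by the first term of (20).

We claim that, for $0<s\le s_\star$, fewer than $M=11N_\star$ assigned sweeps have $e\in(s^3\eta_0,s^2\eta_0]$. Suppose otherwise, and number the first $M$ of them in time order. Let $\hat W_i$, $h_i$ and $\upsilon_i$ be the weights used in sweep $i$ and the vectors selected for its correction. Put $\psi_i=(\hat W_i-W)\upsilon_i$ and $w=2s^4\eta_0$. Then

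$$\|\psi_i\|\le2D,\qquad \psi_i^\top h_i>s^3\eta_0,\qquad |\psi_i^\top h_j|\le w\quad(j<i).$$

The first inequality holds because both weight matrices lie in the initial ball, and the second is (29). For the third, Lemma 2 shows that sweep $j$ recorded a fine ball of radius at most $s^4\eta_0$ at its selected stage. Both $\hat W_i^\top h_j$ and $W^\top h_j$ lie in that ball.

Set $\Sigma_i=(w/(2D))^2I+\sum_{j<i}h_jh_j^\top$. Then $\|\psi_i\|_{\Sigma_i}^2\le Mw^2$, and the Cauchy–Schwarz inequality gives

$$\|h_i\|_{\Sigma_i^{-1}}^2\ge\frac{s^6\eta_0^2}{Mw^2}=\frac1{44N_\star s^2}\ge\frac1s.$$

The matrix determinant lemma and the arithmetic–geometric mean inequality now yield

$$s^{-11N_\star}\le\frac{\det\Sigma_{M+1}}{\det\Sigma_1}\le\Big(1+\frac{11\Gamma^2}{s^8\eta_0^2}\Big)^{N_\star}\le\Big(1+\frac{11}{16}s^{-10}\Big)^{N_\star}\le s^{-10N_\star}.$$

This contradiction proves the claim.

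Apply the claim with $s=s_\star^{(3/2)^j}$ for $j=0,1,\dots$. The resulting intervals partition $(0,s_\star^2\eta_0]$. Interval $j$ contains a number greater than $\eta$ only if $2(3/2)^j\ln(1/s_\star)<\ln(\eta_0/\eta)$. This implies $(3/2)^{j+1}<\ln(\eta_0/\eta)$. There are thus at most $\ln\ln(\eta_0/\eta)/\ln(3/2)$ such intervals. Since $11/\ln(3/2)<28$, (20) follows. □

### D. Proof of Corollary 1

Put $E=\max\{E_a,E_c\}$ and $e=\max\{e_a,e_c\}$, where $e$ refers to the backward pass whether or not it is executed. We first show that

$$e\le\bar c_1\delta,\qquad \delta\le\bar c_1E.\tag{33}$$

The Riccati recursion can be written $P_\tau=Q_\tau+K_\tau^\top R_\tau K_\tau+F_\tau^\top P_{\tau+1}F_\tau$. Hence $\|K_\tau\|\le\sqrt\chi$ and $\|F_{j-1}\cdots F_\tau\|\le\sqrt\chi\,\vartheta^{j-\tau}$. By (13), wherever these quantities are computed,

$$\|t_\tau\|\le4\chi^2\delta,\qquad \|g_\tau\|\le(1+4\chi^2\|B\|)\delta.$$

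The critic's output is within $\|t_\tau\|$ of its target set. The actor's output is within $\delta$ of $\mathcal A_\tau(z_\tau)$ and within $\delta+\|g_\tau\|/\alpha$ of the centers of its balls. This proves the first inequality.

For the second, let $z'=Az_\tau+B\pi_\tau^*(z_\tau)$. The optimality conditions are

$$\nabla r(\pi_\tau^*(z_\tau))+B^\top\lambda_{\tau+1}^*(z')=0,\qquad \lambda_\tau^*(z_\tau)=\nabla q(z_\tau)+A^\top\lambda_{\tau+1}^*(z').$$

The projection in (7) gives $\|u_\tau-\pi_\tau^*(z_\tau)\|\le E$ and $\|u_\tau-\hat\pi_\tau(z_\tau)\|\le E$. Therefore $\|\hat\lambda_{\tau+1}(z_{\tau+1})-\lambda_{\tau+1}^*(z')\|\le(1+\beta\|B\|)E$. Subtracting the optimality conditions from (12) gives $\delta\le\beta(1+\|A\|+\|B\|)^2E\le\bar c_1E$.

By Lemma 2, $E\le2e$ whenever $e\le\eta_0/2$. If the pass is run, (33) gives $E>2\eta$. Then $e>\eta$, so a correction occurs. If the pass is skipped, $e\le2\bar c_1^2\eta\le\eta_0/2$, so $E\le4\bar c_1^2\eta$. Skipped sweeps do not affect the counts of Theorem 2. □

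### E. Proof of Theorem 3

Replace $b(s)$ by $s^2/(2\sigma_0^2)$ in (3), and call the resulting quadratic forms $\bar q,\bar r,\bar q_f$. Define

$$\bar V=\frac1{\sigma_0}\Big(\max_{\mathcal Z}\bar q+\max_{\hat{\mathcal U}}\bar r+\max_{\mathcal Z}\bar q_f\Big),\qquad \sigma=\min\Big\{\frac{\sigma_0}2,\frac{\mu\sigma_0}{4\bar V}\Big\}.$$

Fix $z\in\mathcal Z$ and $\tau<N$. Omit the constant term $q(z)$ from (4). Write the rest as $\sum_l\varphi_l(\mathbf u)$, with one summand for each quadratic term and each facet barrier. Each $\varphi_l$ is a nonnegative convex function of the control sequence $\mathbf u$.

By (A3) and scaling, there is a sequence $\bar{\mathbf u}$ whose $j$th control lies in $(1-\sigma_0)^j\hat{\mathcal U}$ and whose $j$th successor state lies in $(1-\sigma_0)^j\mathcal Z$, for $j\ge1$. Since $b(s)\le s^2/(2\sigma_0^2)$ for $s\le1-\sigma_0$, a geometric sum gives $\sum_l\varphi_l(\bar{\mathbf u})\le\bar V$.

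At the minimizer $\mathbf u^*$, the numbers $\nabla\varphi_l(\mathbf u^*)^\top(\mathbf u^*-\bar{\mathbf u})$ sum to zero. By convexity, the $l$th is at least $-\varphi_l(\bar{\mathbf u})$. Each is therefore at most $\bar V$. For a facet whose linear form takes the value $s^*$ under $\mathbf u^*$ and $\bar s\le1-\sigma_0$ under $\bar{\mathbf u}$, this reads

$$\mu b'(s^*)(s^*-\bar s)\le\bar V.$$

Suppose that $s^*>1-\sigma$. Since $\kappa\le\sigma$, we have $b'(s^*)>1/\sigma-1\ge1/(2\sigma)$. Also $s^*-\bar s>\sigma_0/2$. The left side then exceeds $\mu\sigma_0/(4\sigma)\ge\bar V$, a contradiction.

Hence $s^*\le1-\sigma$ for every facet, and (21) contains $\pi_\tau^*(z)$. Feasibility of every sweep follows from (7) by induction. □

### F. Proof of Theorem 4

At each time, every sweep except the last corrects the actor, which gives the bound $k+M_a$. Theorem 3 and the tube property of Section II-A give the three inclusions. In the last sweep $e_a\le\eta_a$, so Lemma 2 gives $E_a\le\bar\eta$. Projection onto a convex set containing $\pi_0^*(\hat z(k))$ does not increase the distance to that point. This proves the first inequality in (22).

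We next compare two horizons by the relaxed dynamic programming argument of [27]. Appendix A gives $V_j^*\le\chi q$ and $V_j^*\le\chi q_f$. Let $z\in\mathcal Z$, and let $z'$ be the terminal state of the trajectory attaining $V_1^*(z)$. By Theorem 3, $z'\in\mathcal Z$. Along this trajectory, the optimal remaining cost is multiplied by at most $1-1/\chi$ at each stage. Thus $q_f(z')\le(1-1/\chi)^{N-1}V_1^*(z)$. Appending one optimal step gives

$$V_0^*(z)\le V_1^*(z)+V_{N-1}^*(z')-q_f(z')\le\big(1+\chi(1-1/\chi)^N\big)V_1^*(z).$$

Under either hypothesis of the theorem, it follows that $V_0^*\le(1+\frac1{2\chi})V_1^*$ on $\mathcal Z$.

The function $\phi$ of Appendix A has a $\beta$-Lipschitz gradient, which vanishes at the optimal control. Therefore

$$V_1^*(\hat z(k+1))\le V_0^*(\hat z(k))-q(\hat z(k))+\tfrac\beta2\bar\eta^2\le(1-1/\chi)V_0^*(\hat z(k))+\tfrac\beta2\bar\eta^2.$$

Combining the last two estimates yields

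$$V_0^*(\hat z(k+1))\le\Big(1-\frac1{2\chi}\Big)V_0^*(\hat z(k))+\frac34\beta\bar\eta^2.$$

Iterate, and use $\frac\alpha2\|z\|^2\le V_0^*(z)\le\frac\beta2\|z\|^2$, to obtain (22). □

### G. Proof of Theorem 5

It suffices to prove Lemma 1, because step 6 of Appendix A and Appendices B and C use nothing else about the predictor. The constants implied by $O(\cdot)$ below depend only on the dimensions and on (B2)–(B4).

*1) One stage.* Along the sweep, put

$$\tilde u_j=u_j-\pi_j^*(z_j),\qquad \tilde\lambda_j=\lambda_j^d-\lambda_j^*(z_j),\qquad \tilde P_j=P_j-\nabla^2V_j^*(z_j).$$

Both $\tilde\lambda_N$ and $\tilde P_N$ vanish. By (23) and (B3), with no smallness assumption,

$$g_j-\nabla_u\mathcal Q_j(z_j,u_j)=O(\|\tilde\lambda_{j+1}\|),\qquad \tilde u_j=O(\|g_j\|+\|\tilde\lambda_{j+1}\|).\tag{34}$$

Let $J^*$ and $H^*$ be the Jacobian of $\hat f$ and the Hessian of $\mathcal Q_j$ at $(z_j,\pi_j^*(z_j))$. Differentiating the stationarity condition in (B3) shows that $\pi_j^*$ has Jacobian $K^*=-(H_{uu}^*)^{-1}H_{uz}^*$. Put $S^*=[I\ \ K^{*\top}]^\top$. Then $\nabla^2V_j^*(z_j)=S^{*\top}H^*S^*$, and $\Phi_j$ has Jacobian $F_j^*=J^*S^*$ at $z_j$. These formulas hold at every point of $\Omega$. Together with (B2), (B3) and the convexity of $\Omega$, they show that the Jacobians of $\pi_j^*$ and $\Phi_j$ are uniformly bounded and Lipschitz.

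Let $\varpi_j=\|\tilde u_j\|+\|\tilde\lambda_{j+1}\|+\|\tilde P_{j+1}\|$. For $\varpi_j\le1$, (23) and Taylor's formula on $\mathcal A_j(z_j)$ give

$$\begin{aligned}H&=H^*+J^{*\top}\tilde P_{j+1}J^*+O(\|\tilde u_j\|+\|\tilde\lambda_{j+1}\|),\\ (\ell_z,\ell_u)&=(\lambda_j^*(z_j),0)+H(0,\tilde u_j)+J^{*\top}\tilde\lambda_{j+1}+O(\varpi_j^2).\end{aligned}$$

If $\varpi_j$ is below a fixed constant, then $G_j\succeq\frac\alpha2I$ and $K_j-K^*=O(\varpi_j)$. With $S=[I\ \ K_j^\top]^\top$, we have the exact identities

$$\lambda_j^d=S^\top(\ell_z,\ell_u),\qquad S^\top H(0,\tilde u_j)=0,\qquad P_j=S^{*\top}HS^*-(K_j-K^*)^\top G_j(K_j-K^*).$$

Substitution yields

$$\begin{aligned}\tilde P_j&=F_j^{*\top}\tilde P_{j+1}F_j^*+O(\|\tilde u_j\|+\|\tilde\lambda_{j+1}\|+\varpi_j^2),\\ \tilde\lambda_j&=F_j^{*\top}\tilde\lambda_{j+1}+O(\varpi_j^2),\\ u_j^d-\pi_j^*(z_j)&=O(\|\tilde\lambda_{j+1}\|+\varpi_j^2).\end{aligned}\tag{35}$$

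*2) All stages.* Suppose that the pass has produced $\Delta=\Delta_\tau\le1/\bar c$. Let $\tau\le i<N$, and assume inductively that $\|\tilde\lambda_j\|\le\Delta$ and $\|\tilde P_j\|\le\sqrt\Delta$ for all $j>i$. This holds for $i=N-1$. For $i\le j<N$, (34) gives $\tilde u_j=O(\Delta)$, so $\varpi_j=O(\sqrt\Delta)$. Thus $G_j$ is invertible and (35) applies, provided that $\bar c_0$ is large enough.

At these stages $z_{j+1}=\Phi_j(z_j)+O(\Delta)$. Over $T$ steps, the sweep therefore stays within $O(\Delta)$ of the optimal trajectory with the same starting point. By (B4), each product of $T$ consecutive matrices $F_j^*$ has norm at most $1/4+O(\Delta)\le1/2$. Products of $l$ consecutive matrices are consequently $O(2^{-l/T})$.

Unrolling the first line of (35) from stage $N$ gives $\tilde P_j=O(\Delta)$ for $j\ge i$. Hence $\varpi_j=O(\Delta)$, and unrolling the second line gives $\tilde\lambda_j=O(\Delta^2)$. The implied constants do not depend on $i$, $N$ or $\bar c$. For $\bar c_0$ large enough, the induction hypothesis therefore extends to $j=i$.

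At $i=\tau$, both $\tilde\lambda_\tau$ and $u_\tau^d-\pi_\tau^*(z_\tau)$ are $O(\Delta_\tau^2)$. After enlarging $\bar c_0$, the fine balls contain the optimal values.

*3) Coarse balls.* At any stage where (9) is recorded, put $g=\nabla_u\mathcal Q_\tau(z_\tau,u_\tau)$. By (B3), $g=\bar H\tilde u_\tau$ for an averaged Hessian with $\alpha I\preceq\bar H\preceq\beta I$. Since $\|\bar H^{-1}-\theta_+I\|\le\theta_-$, inequality (28) holds. Step 2 at stage $\tau+1$ (or $\tilde\lambda_N=0$) and (34) give $\|g-g_\tau\|\le\alpha\bar c\Delta_{\tau+1}^2$ for $\bar c_0$ large enough. The proof ends as in step 5 of Appendix A. □
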